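# $n$-Step Temporal Difference Learning with Optimal $n$: Sharp Step-Size Conditions and Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDPSA algorithm of Mandal and Bhatnagar tunes the parameter $n$ of $n$-step temporal difference (TD) learning by a one-simulation stochastic search. Their main theorem asserts convergence to some internally chain transitive set of a differential inclusion, with no rate. We show that the search is governed by an effective step-size $c_m$, which for their recursion is about half the product of its two step-sizes. We treat monotone step-sizes and a class of unimodal objectives that includes theirs. For vanishing step-sizes, almost sure convergence on this class holds if and only if $\sum_m c_m=\infty$ and $c_m\log m\to0$. The rounded iterate then equals the globally optimal $n$ from some time on. We also prove explicit finite-time bounds that cover constant step-sizes, a lower bound of matching exponential order, and almost sure rates. The step-sizes assumed in the original analysis violate the first condition, and we give a counterexample to the original theorem as stated.

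## I. Introduction

Policy evaluation is a basic step in reinforcement learning (RL). The $n$-step TD algorithm performs it by observing $n$ rewards and using the current value estimate for the rest of the return. Its performance can depend strongly on $n$, see Chapter 7 of [2]. This dependence is studied through error bounds in [3], [4], [5].

Mandal and Bhatnagar [1] proposed to learn $n$ from data. Their Simultaneous Deterministic Perturbation Stochastic Approximation (SDPSA) algorithm combines one-measurement gradient estimates [6], deterministic perturbations [7], and random projection onto the integers [8]. For other discrete stochastic gradient methods, convergence rates are obtained in [9] and selection guarantees under convexity in [10].

The main theorem of [1] states that the parameter sequence approaches an internally chain transitive set of a differential inclusion (DI). It does not say which set is reached or how quickly. Finite-time bounds, constant step-sizes, and joint tuning of $n$ with the step-sizes are listed there as future work. Our contributions are the following.

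1. We find necessary and sufficient step-size conditions for SDPSA to converge, in probability and almost surely. The limit is one explicit point, whose nearest integer is the global optimum (Theorem 7).
2. We prove finite-time bounds with explicit constants, for diminishing or constant step-sizes (Theorem 6). The order of their exponent in the step-size cannot be improved (Proposition 2).
3. With a suitable choice of gains, we obtain the almost sure rate $O(\sqrt{\log\log m/m})$ for an interior optimum. For a boundary optimum we obtain $O(\log m/m)$, which is sharp (Theorem 8).
4. We show that the theorem of [1] fails under the step-sizes assumed there (Section IV-A). It can be repaired by changing either the step-sizes or one gain in the recursion.
5. The variance objective of [1] is always minimized at $n=1$ (Lemma 1). We therefore prove our upper bounds for general costs. These include the true error of TD after a finite training budget, whose minimizer can be any integer. Repeated runs remove the unimodality assumption and select $n$ and the learning rate jointly (Corollary 9).

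Two general finite-time theories are close to this work. Singh, Borkar and Moulines [11] analyse projected two-timescale recursions with Markov noise. They allow vector iterates and controlled chains, so their scope is much wider than ours. However, they assume square-summable step-sizes, and the averaged slow vector field on which their analysis rests is identically zero for the recursion of [1]. Their best joint rate is $O(m^{-1/2}\log m)$, with $O(m^{-1}\log m)$ for an actor–critic value gap. For SDPSA, Theorem 8 improves on the first order and shows that the second is exact at a boundary optimum. Law, Walton and Yang [12], building on Hajek [13], prove exponential concentration when every step makes expected progress. This hypothesis fails for SDPSA, whose steps alternate in direction.

We use the excursion method of [12], [13] and the Poisson equation method of [14]. Eliminating a fast variable through its own recursion is familiar from linear two-timescale theory [15], and telescoping perturbations are exploited in [16]. The condition $c_m\log m\to0$ is a known sufficient condition on a single timescale [17].

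## II. The Methodology

This section fixes the model, the objectives and the recursion. References to [1] are to its arXiv version.

### A. The TD($n$) Algorithm and the Objective

Under a fixed policy $\pi$, let $\{S_m\}$ be an irreducible aperiodic Markov chain on a finite set $S$, with transition matrix $P$ and stationary distribution $d$. The initial distribution is arbitrary, and $\mathbb E_d$ denotes expectation when $S_0\sim d$. The rewards are $R_{m+1}=R(S_m,S_{m+1})$, the discount factor is $\gamma\in(0,1)$, and $V^\pi$ is the value function. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_s$ for the unit vector of state $s$.

Let $D=\{1,\dots,L\}$ and $\bar D=[1,L]$, where $L\ge2$. Fix $W\ge L$ and put $Z_m=(S_m,\dots,S_{m+W})$. The $n$-step TD error of a table $V$ on a window $z=(s_0,\dots,s_W)$ is

$$T(n,V,z)=\sum_{j=1}^n\gamma^{j-1}R(s_{j-1},s_j)+\gamma^nV(s_n)-V(s_0).\tag{1}$$

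We choose units in which $|R|\le(1-\gamma)/2$ and all initial tables lie in $\mathcal V=[-\frac12,\frac12]^S$. Then $V^\pi\in\mathcal V$, and all returns computed from tables in $\mathcal V$ lie in $[-\frac12,\frac12]$. Hence $|T|\le1$, and TD updates with step-size at most one preserve $\mathcal V$.

A *cost* is a function $f:D\times\mathcal V\times S^{W+1}\to[0,1]$ that is $4$-Lipschitz in $V$. Any bounded nonnegative Lipschitz function has this form after rescaling. The objective is

$$J(n)=\mathbb E_d\,f(n,V^\pi,Z_0),\qquad n\in D.\tag{2}$$

The objective of [1] comes from the *variance cost*

$$f(n,V,z)=T(n,V,z)^2.\tag{3}$$

For a second example, fix a budget $K$, a learning rate $\alpha\in(0,1]$ and an initial table, and take $W=K+L-1$. Let $U_{n,\alpha}(z)$ be the table produced by $K$ updates of TD($n$) along $z$. The *finite-budget cost* is

$$f(n,V,z)=|S|^{-1}\|U_{n,\alpha}(z)-V\|^2.\tag{4}$$

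Here $J$ is the true mean squared error after $K$ updates. The square root of (4) is also a cost, and gives the expected root mean squared error. The algorithm never needs to know $V^\pi$.

**Definition 1.** We call $J$ *unimodal with gap* $\mu\in(0,1]$ if it decreases on $\{1,\dots,n^*\}$ and increases on $\{n^*,\dots,L\}$ for some $n^*\in D$, and $|J(n+1)-J(n)|\ge\mu$ for all $n<L$.

### B. The SDPSA Algorithm

Let $\bar\Gamma(x)=\min(L,\max(1,x))$. Let $\Gamma(x)$ be the random rounding of $\bar\Gamma(x)$ to an adjacent integer, with mean $\bar\Gamma(x)$. Each rounding uses fresh randomness, independent of the chain.

Fix $\delta\in(0,\frac12]$ and set $\Delta_m=(-1)^m$. Start from $n_0\in\bar D$, $Y_0\in[-1,1]$ and $V_0\in\mathcal V$. At iteration $m$, put

$$N_m=\Gamma(n_m+\delta\Delta_m),\qquad g_m=f(N_m,V_m,Z_m),\qquad T_m=T(N_m,V_m,Z_m),$$

and update

$$n_{m+1}=\bar\Gamma\Big(n_m-a_m\frac{Y_{m+1}}{\delta\Delta_m}\Big),\tag{5}$$

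$$Y_{m+1}=Y_m+\beta_m(g_m-Y_m),\tag{6}$$

$$V_{m+1}=V_m+b_mT_m\mathbf 1_{S_m}.\tag{7}$$

The selected value is the integer $[n_m]$ nearest to $n_m$. Rescaling the cost and $Y_0$ only multiplies $a_m$ by a constant.

The recursion analysed in [1] has cost (3) and $\beta_m=b_m$. We call the case $\beta_m=b_m$ the *original recursion*. As in the text and pseudocode of [1], the cost is evaluated at the perturbed parameter. The choice $\beta_m\equiv1$ discards old costs at every iteration, and we call it the *restarted recursion*.

Define

$$c_m=\frac{a_m\beta_m}{2-\beta_m},\qquad r_m=\frac{c_m}{b_m},\qquad t(l,j)=\sum_{k=l}^{j-1}c_k.\tag{8}$$

Throughout, the step-sizes are deterministic, with $a_m>0$ and $b_m,\beta_m\in(0,1]$, and **the sequences $a_m,b_m,\beta_m,r_m$ are nonincreasing**. Then $c_m$ is nonincreasing and $c_m\le a_m$. For the original recursion $r_m=a_m/(2-b_m)$, so the condition on $r_m$ is automatic.

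Our bounds use the constants

$$\omega=(1-\gamma)\min_s d(s),\qquad \tau=2W+1+\sum_{i\ge0}\max_s\|P^i(s,\cdot)-d\|_1,\qquad \kappa=\frac{\delta^3\omega^2}{1000\,\tau^2}.\tag{9}$$

Note that $\omega|S|\le1$ and $5\le\tau<\infty$.

## III. Finite-Time and Asymptotic Convergence Analysis

The argument proceeds as follows. Lemmas 1 and 2 describe the objective and the mean drift. Lemma 3 removes $Y_m$ from the analysis and explains the role of $c_m$. Lemma 4 averages the Markov noise, and Proposition 1 uses it to control the parameter and the value table with a single martingale. Lemma 5 handles the projection, and Theorem 6 gives the finite-time bounds. Proposition 2 supplies lower bounds, which complete our main result, Theorem 7. Rates and global selection follow in Theorem 8 and Corollary 9.

We repeatedly use Abel's inequality: for nonincreasing weights $w_k\ge0$,

$$\sum_{k=l}^{j-1}w_ky_k\le w_l\max_{l\le i\le j}\sum_{k=l}^{i-1}y_k.\tag{10}$$

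In particular, monotone weights in $[0,w]$ satisfy $|\sum_k w_k(H_k-H_{k+1})|\le2w\max_k|H_k|$. For increasing weights, reverse the order of summation.

The first lemma is a form of the classical variance decomposition of returns, see [18], [19].

**Lemma 1.** *For the cost (3), let $\sigma^2=J(1)$. Then*

$$J(n)=\sigma^2\,\frac{1-\gamma^{2n}}{1-\gamma^2}.$$

*Thus either $\sigma=0$ and every $n$ is optimal, or $J$ is unimodal with $n^*=1$ and gap $\sigma^2\gamma^{2(L-1)}$.*

*Proof.* By the Bellman equation, the variables $\varepsilon_j=R_j+\gamma V^\pi(S_j)-V^\pi(S_{j-1})$ are martingale differences. Under $\mathbb E_d$ each has variance $\sigma^2$. The claim follows from

$$T(n,V^\pi,Z_0)=\sum_{j=1}^n\gamma^{j-1}\varepsilon_j\tag{11}$$

and orthogonality. ∎

Let $\bar J(x)=\mathbb E J(\Gamma(x))$. This is the piecewise linear interpolation of $J$, extended by constants outside $\bar D$. Put

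$$h(x)=\frac{\bar J(x+\delta)-\bar J(x-\delta)}{2\delta}.$$

For unimodal $J$, define a point $x^*$ and a function $\eta$ on $[0,\infty)$ as follows.

- If $n^*\in\{1,L\}$, let $x^*=n^*$ and $\eta(q)=\mu/2$.
- Otherwise, with $\mu_\pm=J(n^*\pm1)-J(n^*)$, let
$$x^*=n^*+\delta\,\frac{\mu_--\mu_+}{\mu_-+\mu_+},\qquad \eta(q)=\mu\min(\tfrac12,2q).$$

In both cases $|x^*-n^*|<\frac12$.

**Lemma 2.** *Let $J$ be unimodal with gap $\mu$. If $x\in\bar D$, $\chi\in\{-1,1\}$ and $\chi(x-x^*)>q\ge0$, then $\chi h(x)\ge\eta(q)$.*

*Proof.* By symmetry, take $\chi=1$. If $x\ge n^*+\delta$, then

$$\bar J(x+\delta)\ge\bar J(x)\ge\bar J(x-\delta)+\mu\delta,$$

so $h(x)\ge\mu/2$. If $n^*=1$ and $x<1+\delta$, then $\bar J(x-\delta)=J(1)$ and $\bar J(x+\delta)\ge J(1)+\mu\delta$, with the same conclusion.

In the remaining case $n^*$ is interior and $|x-n^*|<\delta$. Since $2\delta\le1$,

$$h(x)=\frac{\mu_+(x-n^*+\delta)-\mu_-(n^*-x+\delta)}{2\delta}=\frac{\mu_++\mu_-}{2\delta}(x-x^*)\ge2\mu q.\qquad∎$$

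**Lemma 3.** *On every sample path and for all $l\le j$,*

$$\Big|\sum_{k=l}^{j-1}\Delta_k(a_kY_{k+1}-c_kg_k)\Big|\le2a_l.$$

*Proof.* By (6), $(2-\beta_k)Y_{k+1}=\beta_kg_k+(1-\beta_k)(Y_k+Y_{k+1})$. Multiply by $a_k\Delta_k/(2-\beta_k)$ and use $\Delta_{k+1}=-\Delta_k$ to get

$$\Delta_k(a_kY_{k+1}-c_kg_k)=\frac{a_k-c_k}{2}\,(\Delta_kY_k-\Delta_{k+1}Y_{k+1}).$$

Since $|Y_k|\le1$, Abel's inequality applied separately to $a_k$ and $c_k$ gives the bound $a_l+c_l\le2a_l$. ∎

Let $X_m=(\Delta_m,Z_m)$, $\theta_m=(n_m,V_m)$ and

$$\mathcal F_m=\sigma(S_0,\dots,S_{m+W},N_0,\dots,N_{m-1}).$$

Then $\theta_m$ is $\mathcal F_m$-measurable, and $\{X_m\}$ is a Markov chain with respect to this filtration. Call its kernel $Q$. Given a function $\psi(n,V,\Delta,z)$ and $\theta=(x,V)$, write

$$\psi_k=\psi(N_k,V_k,X_k),\qquad \phi_\theta(\Delta,z)=\mathbb E\,\psi(\Gamma(x+\delta\Delta),V,\Delta,z),$$

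$$\bar\psi(\theta)=\tfrac12\,\mathbb E_d\big[\phi_\theta(1,Z_0)+\phi_\theta(-1,Z_0)\big].$$

The expectation defining $\phi_\theta$ is over the rounding only.

**Lemma 4.** *Suppose that $|\psi|\le\rho(V)\le\Psi$ and that $\psi$ is $4\Psi$-Lipschitz in $V$. Let $\{w_k,k\ge l\}$ be a deterministic monotone sequence in $(0,w]$, and let $\lambda,y>0$. With probability at least $1-e^{-\lambda y/w}$, for all $j\ge l$,*

$$\sum_{k=l}^{j-1}w_k\psi_k\le y+2\tau\Psi w+\sum_{k=l}^{j-1}w_k\Big[\bar\psi(\theta_k)+\lambda\tau^2\rho(V_k)^2+\frac{2\tau\Psi}{\delta}(a_k+b_k)\Big].$$

*Proof.* For any function $\phi(\Delta,z)$, put $\phi^\Delta=\mathbb E_d\phi(\Delta,Z_0)$ and

$$\hat\phi(\Delta,z)=\frac{\phi^\Delta-\phi^{-\Delta}}4+\sum_{i\ge0}\big(Q^i\phi(\Delta,z)-\phi^{(-1)^i\Delta}\big).$$

In absolute value, each term with $i<W$ is at most $2\|\phi\|_\infty$. Each later term is at most $\|\phi\|_\infty\|P^{i-W}(s_W,\cdot)-d\|_1$. Hence the linear map $\phi\mapsto\hat\phi$ has norm at most $\tau$ in the supremum norm. Direct substitution gives

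$$\hat\phi-Q\hat\phi=\phi-\tfrac12(\phi^{1}+\phi^{-1}).$$

Set $H_k=\hat\phi_{\theta_k}(X_k)$. Let $\xi_{k+1}$ be $\psi_k+\hat\phi_{\theta_k}(X_{k+1})$ minus its conditional mean given $\mathcal F_k$. That mean equals $\bar\psi(\theta_k)+H_k$, so

$$\psi_k=\bar\psi(\theta_k)+\xi_{k+1}+(H_k-H_{k+1})+(\hat\phi_{\theta_{k+1}}-\hat\phi_{\theta_k})(X_{k+1}).\tag{12}$$

By Abel's inequality, the weighted sum of $H_k-H_{k+1}$ is at most $2\tau\Psi w$.

The function $\phi_\theta$ is $2\Psi$-Lipschitz in $x$ and $4\Psi$-Lipschitz in $V$. Also $|n_{k+1}-n_k|\le a_k/\delta$ and $\|V_{k+1}-V_k\|\le b_k$. Since $\delta\le\frac12$, the last term of (12) is at most $2\tau\Psi(a_k+b_k)/\delta$.

Given $\mathcal F_k$, the centred variable $\xi_{k+1}$ lies in an interval of length $2(1+\tau)\rho(V_k)$. Put $\lambda_k=\lambda w_k/w$. Hoeffding's lemma and $(1+\tau)^2\le2\tau^2$ show that

$$\exp\sum_{k=l}^{j-1}\big(\lambda_k\xi_{k+1}-\lambda_k^2\tau^2\rho(V_k)^2\big),\qquad j\ge l,$$

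is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $e^{\lambda y/w}$ with probability at most $e^{-\lambda y/w}$. Outside that event, $w_k\le w$ gives

$$\sum_{k=l}^{j-1} w_k\xi_{k+1}\le y+\lambda\tau^2\sum_{k=l}^{j-1} w_k\rho(V_k)^2\quad\text{for all }j\ge l.$$

Summing (12) with weights $w_k$ finishes the proof. ∎

Write $e=V-V^\pi$ and $e_k=V_k-V^\pi$, so that $\|e\|_\infty\le1$. We need two facts about the value table. The first is standard [20] and follows from (11) and the Cauchy–Schwarz inequality: for every $n\in D$,

$$\mathbb E_d[e(S_0)T(n,V,Z_0)]=\gamma^n\mathbb E_d[e(S_0)e(S_n)]-\mathbb E_d[e(S_0)^2]\le-\omega\|e\|^2.\tag{13}$$

The second follows by squaring (7):

$$\|e_{k+1}\|^2-\|e_k\|^2=2b_ke_k(S_k)T_k+b_k^2T_k^2.\tag{14}$$

Note also that $2e(s_0)T(n,V,z)$ is $6$-Lipschitz in $V$.

The accumulated difference between the unprojected steps of (5) and the ideal steps $-c_kh(n_k)$ is

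$$\Sigma(l,j)=\sum_{k=l}^{j-1}\Big(c_kh(n_k)-\frac{a_k\Delta_kY_{k+1}}{\delta}\Big).$$

The next bound holds for every cost, whether or not $J$ is unimodal.

**Proposition 1.** *Let $u\in(0,1]$, $y>0$ and $\chi\in\{-1,1\}$, and suppose that $a_l+b_l\le\kappa u^2$. With probability at least $1-\exp(-8\kappa uy/c_l)$,*

$$\chi\Sigma(l,j)\le\frac u2\,t(l,j)+y+\frac{a_l+\omega r_l\|e_l\|^2}{8\kappa u}\quad\text{for all }j\ge l.\tag{15}$$

*Proof.* We add a multiple of the table's energy increment to the parameter increment, so that (13) absorbs the error caused by using $V_k$ in place of $V^\pi$. Set

$$\Lambda=\frac{16}{\delta^2\omega u},\qquad \lambda=\frac{\omega}{8\tau^2\Lambda},\qquad \psi=-\frac{\chi\Delta}{\delta}f(n,V,z)+2\Lambda e(s_0)T(n,V,z).$$

Then $\Lambda\ge2/\delta$ and $\lambda\ge8\kappa u$. The function $\psi$ is $10\Lambda$-Lipschitz in $V$. So Lemma 4 applies with $\rho(V)=1/\delta+2\Lambda\|e\|_\infty$, $\Psi=3\Lambda$, $w_k=c_k$ and $w=c_l$.

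By (13) and the Lipschitz property of $f$,

$$\bar\psi(x,V)\le-\chi h(x)+\frac4\delta\|e\|-2\Lambda\omega\|e\|^2.$$

Moreover,

$$\lambda\tau^2\rho(V)^2\le\frac{2\lambda\tau^2}{\delta^2}+8\lambda\tau^2\Lambda^2\|e\|^2\le\frac u8+\Lambda\omega\|e\|^2.$$

The maximum of $4v/\delta-\Lambda\omega v^2$ over $v\ge0$ is $u/4$. Therefore, on the event of Lemma 4,

$$\sum_{k=l}^{j-1}c_k\big(\psi_k+\chi h(n_k)\big)\le y+6\tau\Lambda c_l+\Big(\frac{3u}8+\frac{6\tau\Lambda}\delta(a_l+b_l)\Big)t(l,j).$$

Next, multiply (14) by $r_k$ and use (10) to obtain

$$-2\sum_{k=l}^{j-1}c_ke_k(S_k)T_k\le r_l\|e_l\|^2+b_l\,t(l,j).$$

Add $\Lambda$ times this inequality to the preceding one and apply Lemma 3. Since $2a_l/\delta+6\tau\Lambda c_l\le7\tau\Lambda a_l$, we get

$$\chi\Sigma(l,j)\le y+7\tau\Lambda a_l+\Lambda r_l\|e_l\|^2+\Big(\frac{3u}8+\frac{7\tau\Lambda}\delta(a_l+b_l)\Big)t(l,j).$$

Finally, (9) gives $7\tau\Lambda\kappa u^2/\delta\le u/8$ and $7\tau\Lambda/\omega\le1/(8\kappa u)$. This proves (15). ∎

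**Lemma 5.** *Let $J$ be unimodal with gap $\mu$. Suppose that $j\ge m_0$, $\chi\in\{-1,1\}$ and $\chi(n_j-x^*)>q\ge0$. Let $l$ be the least index in $[m_0,j]$ such that $\chi(n_k-x^*)>q$ for all $l\le k\le j$. Then*

$$|n_j-x^*|\le|n_l-x^*|+\chi\Sigma(l,j)-\eta(q)\,t(l,j).$$

*If $l>m_0$, then also $|n_l-x^*|\le q+a_{l-1}/\delta$.*

*Proof.* Take $\chi=1$, the other case being symmetric. For $l\le k<j$ we have $n_{k+1}>1$, so the projection does not increase the iterate:

$$n_{k+1}\le n_k-a_k\Delta_kY_{k+1}/\delta.$$

Sum over $k$ and apply Lemma 2. If $l>m_0$, then $n_{l-1}\le x^*+q$, and the next step has length at most $a_{l-1}/\delta$. ∎

**Theorem 6.** *Let $J$ be unimodal with gap $\mu$, and let $\epsilon\in(0,\frac12]$. Put $u=\mu/2$ if $n^*\in\{1,L\}$, and $u=\mu\epsilon$ otherwise. Suppose that $m_0<m$ satisfy*

$$a_{m_0}+b_{m_0}\le\kappa u^2,\qquad a_{m_0}+r_{m_0}\le\kappa u\epsilon,\qquad t(m_0,m)\ge4L/u.\tag{16}$$

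*Then, for every initial condition,*

$$\mathbb P\big(|n_m-x^*|>\epsilon\big)\le\frac1{\kappa u^2}\exp\Big(-\frac{2\kappa u\epsilon}{c_{m_0}}\Big),\tag{17}$$

$$\mathbb P\Big(\sup_{j\ge m}|n_j-x^*|>\epsilon\Big)\le2\sum_{l\ge m_0}\exp\Big(-\frac{2\kappa u\epsilon}{c_l}\Big).\tag{18}$$

*If $\epsilon<\frac12-|x^*-n^*|$, these also bound the probabilities of selecting a value other than $n^*$ at time $m$, and at some time $j\ge m$, respectively.*

*Proof.* Fix $\chi$, and let $G(l,y)$ be the event (15). It increases with $y$. For $l\ge m_0$, the last term of (15) is at most $\epsilon/8$, by (16) and $\omega\|e_l\|^2\le1$. Also $a_{m_0}/\delta\le\epsilon/8$.

Suppose that $\chi(n_j-x^*)>\epsilon$ for some $j\ge m$. Take $l$ from Lemma 5 with $q=\epsilon/2$, noting that $\eta(q)=u$. Either $l=m_0$ or $|n_l-x^*|\le5\epsilon/8$, and in both cases $l<j$.

If $G(l,y)$ held with $y=(\epsilon+u\,t(l,j))/4$, Lemma 5 would give

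$$|n_j-x^*|\le|n_l-x^*|+\frac{3\epsilon}8-\frac u4\,t(l,j).$$

The right side is at most $\epsilon$ when $l>m_0$. It is also at most $\epsilon$ when $l=m_0$, because then $u\,t(l,j)/4\ge L$. Hence this event fails.

In particular, $G(l,\epsilon/4)$ fails for some $l\ge m_0$. Proposition 1 and a union bound over $l$ and $\chi$ prove (18).

For (17), take $j=m$ and write $c=c_{m_0}$. The probability for one sign is at most

$$\sum_{l=m_0}^{m-1}e^{-2\kappa u\epsilon/c_l}\,e^{-2\kappa u^2t(l,m)/c_l}.$$

The function $v\mapsto v^{-1}e^{-2\kappa u\epsilon/v}$ increases on $(0,2\kappa u\epsilon]$, and $c_l\le c\le\kappa u\epsilon$. So the sum is at most

$$e^{-2\kappa u\epsilon/c}\sum_{l=m_0}^{m-1}\frac{c_l}c\,e^{-2\kappa u^2t(l,m)/c}\le e^{-2\kappa u\epsilon/c}\int_0^\infty e^{-2\kappa u^2v}\,dv.$$

Adding the two signs proves (17). ∎

For the lower bounds we use the following *three-state problem*. The states $S_m$ are independent and uniform on $\{-1,0,1\}$. The reward is $R(s,s')=s'/4$ if $s=0$, and zero otherwise. We take $\gamma=1/20$, $V_0=0$ and the cost (3). Then $V^\pi=0$ and $\sigma^2=1/72$, so $x^*=n^*=1$.

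**Proposition 2.** *The following hold.*

*(a) For any cost, let $F_l=(2a_l+\sum_{k\ge l}c_k)/\delta$. On every path with $[n_l-F_l,n_l+F_l]\subset\bar D$, we have $|n_j-n_l|\le F_l$ for all $j\ge l$. If also $a_m\to0$, then $n_m$ converges on that path.*

*(b) In the three-state problem, if $a_{m_0}\le\delta/12$ and $t(m_0,m)\ge25$, then*

$$\mathbb P([n_m]\ne n^*)\ge3^{-2-25/c_m}.$$

*(c) In the three-state problem, put $\ell_m=\lfloor\frac12\log_3m\rfloor$. Almost surely, for all large $m$,*

$$\max_{m/2\le j\le m}(n_j-1)\ge\min\Big(1,\frac{\ell_mc_m}{50\delta}\Big)-\frac{3a_{\lceil m/2\rceil}}\delta.$$

*Proof.* (a) By Lemma 3, all partial sums of the unprojected steps from time $l$ have absolute value at most $F_l$. By induction, the projection never alters a step. The same bound applied from later times gives the Cauchy property when $a_m\to0$.

For (b) and (c), call an interval $[l,j]$ *resonant* if, throughout it, $S_k=0$ for odd $k$ and $S_k=(-1)^{k/2}$ for even $k$. This has probability $3^{-(j-l+1)}$. We claim that resonance implies

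$$n_j-1\ge\min\Big(1,\frac{t(l,j)}{50\delta}\Big)-\frac{3a_l}\delta.\tag{19}$$

Whatever $N_k$ is, the return at time $k$ equals $R_{k+1}+\zeta_k$ with $|\zeta_k|\le\gamma/2$. Rewards out of the states $\pm1$ vanish, so $|V_k(\pm1)|\le\gamma/2$ at all times. Hence $g_k\le\gamma^2=1/400$ at the even times of a resonant interval.

Now let $k$ and $k+2$ be odd times in $[l,j-1]$. Then $R_{k+3}=-R_{k+1}$, $|R_{k+1}|=\frac14$ and $V_{k+2}(0)=V_k(0)+b_kT_k$. Therefore

$$(1-b_k)T_k-T_{k+2}=2R_{k+1}+\zeta_k-\zeta_{k+2}.$$

It follows that $|T_k|+|T_{k+2}|\ge9/20$, and so $g_k+g_{k+2}\ge81/800$.

Thus any four consecutive terms $\Delta_kg_k$ in $[l,j-1]$ sum to at most $-77/800$. Any $p$ consecutive terms sum to at most

$$-\frac{77}{800}\Big\lfloor\frac p4\Big\rfloor+\frac1{200}\le-\frac p{50}+\frac1{10}.$$

Apply (10) to the terms $\Delta_kg_k+1/50$ with weights $c_k$, and then use Lemma 3. For $l\le i\le j$ this gives

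$$-\sum_{k=i}^{j-1}a_k\Delta_kY_{k+1}\ge\frac{t(i,j)}{50}-3a_l.$$

Let $i$ be the last time in $[l,j]$ at which $n_i=L$, or $i=l$ if there is none. Between times $i$ and $j$ the projection never decreases the iterate. So $n_j\ge n_i+t(i,j)/(50\delta)-3a_l/\delta$, which proves (19).

(b) Let $l\ge m_0$ be the largest index with $t(l,m)\ge25$. Then $m-l+1\le2+25/c_m$. If $[l,m]$ is resonant, (19) gives $n_m\ge7/4$.

(c) The interval $[m/2,m]$ contains $\lfloor m/(2\ell_m+2)\rfloor$ disjoint intervals of $\ell_m+1$ integers. They are resonant independently, each with probability at least $1/(3\sqrt m)$. The probability that none is resonant is therefore summable in $m$. Apply the Borel–Cantelli lemma and (19). ∎

In the next theorem, a *problem* is a choice of $L$, chain, rewards, discount factor, cost with unimodal objective, and initial condition.

**Theorem 7.** *Suppose that $a_m,b_m,r_m\to0$.*

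*(a) We have $n_m\to x^*$ in probability on every problem if and only if $\sum_mc_m=\infty$.*

*(b) We have $n_m\to x^*$ almost surely on every problem if and only if*

$$\sum_mc_m=\infty\qquad\text{and}\qquad c_m\log m\to0.\tag{20}$$

*In that case, almost surely, $[n_m]$ equals the global minimizer $n^*$ for all large $m$. Both equivalences remain true if only the variance cost (3) is allowed.*

*Proof.* Suppose that $\sum_mc_m=\infty$, and fix $\epsilon$. For every large $m_0$, conditions (16) hold for all large $m$. The right side of (17) tends to zero as $m_0\to\infty$, which proves sufficiency in (a).

If also $c_m\log m\to0$, the terms in (18) are eventually at most $l^{-2}$. Letting $m_0\to\infty$ gives $\limsup_j|n_j-x^*|\le\epsilon$ almost surely. This proves sufficiency in (b). The claim about $[n_m]$ follows from $|x^*-n^*|<\frac12$.

For necessity, use the three-state problem. If $\sum_mc_m<\infty$, choose integers $n_0\ge2+F_0$ and $L\ge n_0+F_0$. By Proposition 2(a), $n_m\ge2$ for all $m$ on every path. If instead $\limsup_mc_m\log m>0$, Proposition 2(c) gives $\limsup_mn_m>1$ almost surely. ∎

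**Remark 1.** For the original recursion with monotone $a_m,b_m\to0$, condition (20) reads

$$\sum_ma_mb_m=\infty,\qquad a_mb_m\log m\to0.$$

The ratio $a_m/b_m$ plays no role. In [1] both sequences are square-summable, so $\sum_ma_mb_m<\infty$ by the Cauchy–Schwarz inequality, and (20) always fails.

For the restarted recursion, $c_m=a_m$ and $r_m=a_m/b_m$. Under our monotonicity convention, the step-size conditions of [1] then imply all the hypotheses of Theorem 7(b), because $ma_m^2\le\sum_ka_k^2$.

**Theorem 8.** *Let $J$ be unimodal with gap $\mu$. Run the restarted recursion with $a_m=A/m$ and $b_m=B/m$ for all large $m$, where $A\ge2L/\mu$ and $B\ge2/\omega$. Then, almost surely,*

$$|n_m-x^*|=\begin{cases}O(\log m/m),&n^*\in\{1,L\},\\[2pt] O\big(\sqrt{\log\log m/m}\big),&1<n^*<L.\end{cases}$$

*In the three-state problem, $\limsup_m m|n_m-x^*|/\log m>0$ almost surely.*

*Proof.* We first bound the table error. Put $\Phi_k=k(k-1)\|e_k\|^2$ and $\psi=2e(s_0)T(n,V,z)$. By (14), for large $k$,

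$$\Phi_{k+1}-\Phi_k\le(k+1)\big(B\psi_k+2\|e_k\|^2\big)+2B^2.$$

Apply Lemma 4 from a fixed large index, with

$$\rho=2\|e\|_\infty,\quad \Psi=2,\quad \lambda=\frac{\omega}{4\tau^2},\quad w_k=\min(k+1,m),\quad w=m.$$

By (13), the bracket in that lemma is at most $-\omega\|e_k\|^2+O(1/k)$. Since $B\omega\ge2$, we obtain $\Phi_m\le By+O(m)$ with probability at least $1-e^{-\lambda y/m}$. The implied constant is deterministic.

Take first $y=2\lambda^{-1}m\log m$, and then $y=2\lambda^{-1}m\log i$ along $m=2^i$. With $u_i=\sqrt{2^{-i}\log i}$, the Borel–Cantelli lemma gives, almost surely,

$$\|e_m\|^2=O(\log m/m),\qquad \|e_{2^i}\|^2=O(u_i^2).\tag{21}$$

Note also that $r_l=A/B$ and $A/2\le t(l,2l)\le A$ for large $l$.

*Boundary optimum.* Apply Proposition 1 at each large $l$, for both signs, with $u=\mu/2$ and $y=c_l\log l/(4\kappa u)$. Each failure probability is at most $l^{-2}$. By (21), there are almost surely finite $C$ and $m_0$ such that

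$$|\Sigma(l,j)|+\frac{a_{l-1}}\delta\le\frac u2\,t(l,j)+\frac{C\log l}l\qquad(j\ge l\ge m_0).$$

Enlarge $m_0$ so that $C\log l/l<uA/4$ for $l\ge m_0$.

If $n_j\ne x^*$, apply Lemma 5 with $q=0$. For large $j$ the case $l=m_0$ is impossible, since $t(m_0,j)\to\infty$. Hence

$$0<|n_j-x^*|\le\frac{C\log l}l-\frac u2\,t(l,j).$$

This forces $t(l,j)<A/2$, so $l>j/2$, and the rate follows.

*Interior optimum.* Apply Proposition 1 at $l=2^i$, for both signs, with $u=u_i$ and $y=Au_i/(4\kappa)$. Its hypothesis holds for large $i$, and each failure probability is at most $i^{-2}$. By (21) and the additivity of $\Sigma$, almost surely

$$\max_{2^i\le l\le j\le2^{i+1}}|\Sigma(l,j)|=O(u_i).$$

Let $v_i=|n_{2^i}-x^*|$. Lemma 5 with $m_0=2^i$ and $q=v_i/2$ gives, for $2^i\le j\le2^{i+1}$,

$$|n_j-x^*|\le\max\big(q,\ v_i-\eta(q)\,t(2^i,j)\big)+O(u_i).\tag{22}$$

Since $q\le L/2$, we have $\eta(q)\ge\mu q/L$. Also $t(2^i,2^{i+1})\ge L/\mu$. Thus $v_{i+1}\le v_i/2+O(u_i)$. As $u_{i+1}\ge u_i/\sqrt2$, it follows that $v_i=O(u_i)$, and (22) extends this bound to the whole block.

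The last assertion is Proposition 2(c) with $a_m=c_m=A/m$. ∎

Any objective with two distinct values on two points is unimodal. The standard knockout tournament therefore extends Theorem 6 to objectives of arbitrary shape.

Consider $M$ candidates, for example pairs $(n,\alpha)$ with the cost (4). Keep one as the incumbent and compare it with each remaining candidate in turn. A comparison labels the two candidates' costs $f(1,\cdot,\cdot)$ and $f(2,\cdot,\cdot)$ and runs the original recursion with $L=2$ for $m$ iterations. Candidate $[n_m]$ becomes the incumbent. Each comparison starts from the last state observed in the previous one.

**Corollary 9.** *Suppose that one candidate's objective value is below all the others by at least $\mu>0$. Let $m\ge4608/(\kappa^2\mu^5)$, and use constant step-sizes $a=b=\beta$ with $a^2/(2-a)=16/(\mu m)$. The tournament uses at most $(M-1)(m+W)$ transitions of one trajectory. It returns the best candidate with probability at least*

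$$1-\frac{4(M-1)}{\kappa\mu^2}\exp\Big(-\frac{\kappa\mu^2m}{48}\Big).$$

*Proof.* Condition on the past at the start of a comparison that involves the best candidate. We have $r\le a\le\sqrt{32/(\mu m)}\le\kappa\mu^2/12$. So (16) holds with $m_0=0$, $L=2$, $u=\mu/2$ and $\epsilon=1/3$. By the Markov property, (17) bounds the conditional probability that the best candidate loses. Sum over the $M-1$ comparisons. ∎

## IV. Examples and Results

The examples in this section are exact calculations. We report no simulations.

### A. A Counterexample under the Original Step-Sizes

The DI of [1] is built from the variance of a convex combination of adjacent returns. By (11), for $x\in[n,n+1]$ this variance is

$$J(n)+(x-n)^2\gamma^{2n}\sigma^2.$$

Its right derivative vanishes at every integer $n<L$. Each such integer is thus a rest point of the DI, and so forms an internally chain transitive set. Convergence to such a set would therefore not single out the optimum.

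Moreover, the original recursion need not approach any such set. Take the three-state problem with $n_0=2$, $Y_0=1$ and

$$a_0=\frac\delta2,\qquad a_m=\frac{a_1}m\ \ (m\ge1),\qquad b_m=\beta_m=\tfrac12(m+1)^{-2/3}.$$

These sequences satisfy all the step-size conditions of [1]. Choose $a_1>0$ so small that $F_1\le1/8$.

Since $Y_1\in[\frac12,1]$, we have $n_1\in[\frac32,\frac74]$. By Proposition 2(a), on every path $n_m$ converges to some $x\in[\frac{11}8,\frac{15}8]$.

On $(1,2)$ the DI reduces to $\dot x=-2\gamma^2\sigma^2(x-1)$. For small $\epsilon>0$, a solution starting in $[1,x+\epsilon]$ therefore lies below $x-2\epsilon$ from time one onwards. So no chain of solution segments of duration at least one, joined by jumps smaller than $\epsilon$, returns from $x$ to $x$. Hence $x$ lies in no internally chain transitive set.

The step that fails in [1] is Proposition 1(a). It requires $Y_m$ to follow two different values alternately, although $Y_{m+1}-Y_m\to0$. Our argument uses only $0\le g_m\le1$, so it does not depend on how the cost at a noninteger parameter is interpreted. It concerns the recursion analysed in [1]. The pseudocode used for the experiments there resets the cost estimate at each call.

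### B. Every Integer Can Be Optimal for the Finite-Budget Cost

Fix $p\in D$ and let $\gamma^2=p/(p+1)$. Let the chain on $\{-1,1\}$ keep its state with probability $(1+\gamma)/2$. Before rescaling, take $R(s,s')=s'$. Then

$$\mathbb E_d[S_iS_j]=\gamma^{|i-j|},\qquad V^\pi(s)=\frac{\gamma s}{1-\gamma^2}.$$

Use the cost (4) with $K=1$, $\alpha=1$ and the zero initial table. Only the entry at $S_0$ is updated, so

$$2J(n)=\mathbb E_d\Big[\Big(\sum_{j=1}^n\gamma^{j-1}S_j-V^\pi(S_0)\Big)^2\Big]+V^\pi(1)^2.$$

Expanding the square gives

$$2\big(J(n+1)-J(n)\big)=\gamma^{2n}+2\gamma^n(n\gamma^n-p\gamma^n)=\gamma^{2n}(1+2n-2p).$$

Thus $J$ is unimodal with $n^*=p$, and Theorems 6–8 apply.

### C. Common Step-Size Schedules

Table I specializes the results. Its first four rows use $a_m=(m+1)^{-p}$ and $b_m=(m+1)^{-q}$ with $p,q>0$. The upper bounds follow from (17), with $m_0=\lceil m/2\rceil$ for polynomial step-sizes and $m_0=0$ for constant ones. The constant $C>0$ depends on the problem and on $\delta$. By Proposition 2(b), each exponent shown has the best possible order.

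**Table I.** Behaviour of SDPSA on unimodal objectives.

| Recursion | Step-sizes | Conclusion | Bound on $\mathbb P([n_m]\ne n^*)$ for large $m$ |
|---|---|---|---|
| Original | $p+q>1$, as in [1] | Fails on some problems | None |
| Original | $p+q=1$ | Converges almost surely | Tends to $0$ |
| Original | $p+q<1$ | Converges almost surely | $\exp(-Cm^{p+q})$ |
| Restarted | $q<p<1$ | Converges almost surely | $\exp(-Cm^{p})$ |
| Original | Small constants $a,b$ | Concentrates near $x^*$ | $\exp(-C/(ab))$ |

## V. Conclusions

Averaging the cost in SDPSA weakens the alternating signal that carries the gradient, so the parameter moves with step-size $c_m$ rather than $a_m$. For monotone vanishing step-sizes, this leads to the exact convergence conditions (20). It also leads to exponential bounds of optimal order on the probability of selecting a wrong $n$, including for constant step-sizes.

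Several questions remain. The constant $\kappa$ is conservative, and we have not found the exact large deviation constant. A single run needs unimodality, and the tuning in Theorem 8 and Corollary 9 needs a lower bound on the gap. At fixed $\delta$ the drift $h$ is Lipschitz, so our proofs avoid set-valued maps and do not give concentration bounds for general stochastic recursive inclusions. An extension to function approximation, where the TD fixed point itself depends on $n$, would also be of interest.

## References

[1] L. Mandal and S. Bhatnagar, "$n$-step temporal difference learning with optimal $n$," arXiv:2303.07068.

[2] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[3] M. Kearns and S. Singh, "Bias-variance error bounds for temporal difference updates," in *Proc. COLT*, 2000.

[4] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam, "A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants," arXiv:2102.01567.

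[5] Y. Duan and M. J. Wainwright, "Policy evaluation from a single path: Multi-step methods, mixing and mis-specification," arXiv:2211.03899.

[6] J. C. Spall, "A one-measurement form of simultaneous perturbation stochastic approximation," *Automatica*, vol. 33, 1997.

[7] S. Bhatnagar, M. C. Fu, S. I. Marcus and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Model. Comput. Simul.*, vol. 13, 2003.

[8] S. Bhatnagar, V. K. Mishra and N. Hemachandra, "Stochastic algorithms for discrete parameter simulation optimization," *IEEE Trans. Autom. Sci. Eng.*, vol. 8, 2011.

[9] Q. Wang, "Optimization with discrete simultaneous perturbation stochastic approximation using noisy loss function measurements," arXiv:1311.0042.

[10] H. Zhang, Z. Zheng and J. Lavaei, "Gradient-based algorithms for convex discrete optimization via simulation," arXiv:2010.16250.

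[11] R. Singh, V. S. Borkar and E. Moulines, "Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise," arXiv:2609.34791.

[12] K. J. H. Law, N. Walton and S. Yang, "Exponential concentration in stochastic approximation," arXiv:2208.07243.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[14] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[15] V. R. Konda and J. N. Tsitsiklis, "Convergence rate of linear two-time-scale stochastic approximation," *Ann. Appl. Probab.*, vol. 14, 2004.

[16] C. K. Lauand and S. Meyn, "Global convergence and acceleration for single observation gradient free optimization," arXiv:2509.04424.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

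[18] M. J. Sobel, "The variance of discounted Markov decision processes," *J. Appl. Probab.*, vol. 19, 1982.

[19] B. Daley, M. White and M. C. Machado, "Averaging $n$-step returns reduces variance in reinforcement learning," in *Proc. ICML*, 2024, arXiv:2402.03903.

[20] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.
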